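# The Minimax Price of Sample Dependence in Noiseless Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The chromatic PAC-Bayesian bound of Guan & Lu (2022) multiplies the entire task-level complexity by the fractional chromatic number $\chi$ of the training samples. If the tasks are i.i.d. and every single dataset is i.i.d., one might expect dependence across datasets only to reduce the effective number of tasks by a factor $\chi$. We show that no algorithm achieves this. Consider noiseless binary classification with $2^K$ candidate classes of $2^d$ hypotheses, $n$ tasks and $m$ samples per task. For $\chi\le\min\{m,n\}$ and $n\le 2^K$, the minimax risk on a new task is at least a constant times

$$\min\Big\{1,\ \frac{d+K}{m},\ \frac dm+\frac{\chi}{m}\Big[\frac Kn+\ln\Big(1+\sqrt{2^dK/n}\Big)\Big]\Big\}.$$

For $n\le K2^{d/2}$ this is tight, and the task-level rate of Guan & Lu cannot be improved except by the first two, trivial, bounds. With far more tasks their rate can be improved, but slowly. When $m\ge48\chi d$, we match the lower bound up to constants depending only on $d$. The constants become absolute if the tasks also share an input distribution and $\chi$ is large. For fixed $d$ and $n\ge K$, dependence thus replaces the fast term $K/(nm)$ by $(\chi/m)\sqrt{K/n}$.

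## 1. Introduction

A meta-learner uses data from earlier tasks to learn a new task from few examples. Its error has two sources. It must identify what the tasks have in common, a cost shared among the $n$ training tasks. It must also adapt to the new task, a cost paid with the $m$ samples of that task alone. If the two parts take $K$ and $d$ bits to describe, independent noiseless data give the rate $K/(nm)+d/m$.

Guan & Lu (2022) studied the setting where samples from different tasks are dependent. In their Theorem 6, both parts of the task-level complexity are multiplied by the fractional chromatic number $\chi$ of the samples' dependence graph. The factor on $K/(nm)$ is natural, since datasets may be copies of one another. The factor on $d/m$ is harder to accept. In the situation of their Example 1, each dataset consists of $m$ i.i.d. samples, so no task has lost any data. The term $\chi d/m$ then looks like a by-product of colouring all $nm$ samples at once.

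This paper determines how much of that term is real. We construct independent tasks, each with an exactly i.i.d. dataset, for which exponentially many datasets reveal little more about the common structure than one dataset does. The construction hides the common parameter behind random pads that are reused across tasks. The task-specific parameter makes the reuse invisible inside each colour class. We then show that the rate at which this construction leaks information is the best possible in three regimes.

Our contributions are as follows. All of them concern noiseless binary classification with finite classes.

(1) We prove a lower bound for all meta-learners, valid for $\chi\le\min\{m,n\}$ and $n\le2^K$ (Theorem 1). For $n\le K2^{d/2}$ it matches the chromatic rate $\chi(d+K/n)/m$, capped by the trivial bounds (Theorem 2).

(2) Guan & Lu left open an extension of their Catoni-bound to dependent samples. We show that any such extension with coefficients independent of $n$ and $m$ must put a factor of order $\chi$ on the per-task terms (Corollary 1).

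(3) For $m\ge48\chi d$, we give learners whose dependence term vanishes as $n\to\infty$ (Theorem 3). For fixed $d$ this yields the minimax rate, whose dependence on $n$ is $n^{-1/2}$.

(4) For $m\ge48\chi d$ and a shared input distribution, we match the dependence term of the lower bound with an absolute constant, up to an additive term that is free of $\chi$ (Theorem 4).

*Table 1.* Rates with $\psi=K/n+\ln(1+\sqrt{2^dK/n})$. Our rates are capped at $\min\{1,(d+K)/m\}$. A logarithmic confidence term is omitted from the second row.

| Result | Conditions | Rate |
|---|---|---|
| Independent samples | $\chi=1$ | $O\big(\frac dm+\frac K{nm}\big)$ |
| Task-level term of Guan & Lu (2022) | zero empirical error | $O\big(\frac{\chi d}m+\frac{\chi K}{nm}\big)$ |
| Theorem 1 | $\chi\le\min\{m,n\}$, $n\le2^K$ | $\Omega\big(\frac dm+\frac{\chi\psi}m\big)$ |
| Theorem 3(a) | $m\ge48\chi d$, fixed $d$ | $O\big(\frac 1m+\frac{\chi\psi}m\big)$ |
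| Theorem 3(b) | $m\ge48\chi d$, $K\le n$ | $O\big(\frac dm+\frac{\chi d}m(K/n)^{1/(d+1)}\big)$ |
| Theorem 4 | $m\ge48\chi d$, shared input distribution | $O\big(\frac{2^d(d+\ln n)}m+\frac{\chi\psi}m\big)$ |

## 2. Related Work

**PAC-Bayesian Meta-Learning Theory.** Baxter (2000) introduced task environments, and Pentina & Lampert (2014) introduced hyper-posteriors. Guan & Lu (2022) proved fast-rate bounds, which Zakerinia & Lampert (2025) extended to unequal sample sizes under independence. The split $d+K/n$ of the information needed per task goes back to Baxter (1997).

**Learning with Dependent Samples.** Janson (2004) derived concentration inequalities from fractional covers, and Ralaivola et al. (2010) brought them into PAC-Bayesian theory. Pentina & Lampert (2015) allowed dependent tasks with conditionally independent samples. Shao & Wu (2025) gave multi-task bounds with a dependency graph for each task. Peng et al. (2026) studied continual regression where later data are transformations of earlier data. The closest result is Theorem 6 of Guan & Lu (2022). We compare with its rate, but none of our proofs relies on it. We know of no earlier minimax lower bound for its setting.

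**Minimax Meta-Learning Theory.** The lower bounds of Lucas et al. (2021) and Konobeev et al. (2021) concern independent datasets. Our model of finitely many realizable classes follows Alon et al. (2024). Aliakbarpour et al. (2024) learned from very small independent datasets by counting the non-realizable ones, and they needed about $\varepsilon^{-2}$ tasks for thresholds with two samples per task. The proof of Theorem 3 uses this idea. Yang et al. (2015) estimated the law of the target concept from small independent datasets, which is also the first step of Theorem 4. Our lower bound faces a different obstacle from these works: the learner receives full datasets, each with exactly the correct law.

## 3. Preliminary

Inputs lie in a finite set $\mathcal X$, labels lie in $\{0,1\}$, and $er(h,D)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. The parameters $n,m,d,K,\chi$ are positive integers. The letters $c,C$ denote positive absolute constants that may change from line to line. A class *fits* a labelled sample if one of its members makes no error on it.

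### 3.1. Realizable Meta-Learning

A *$(K,d)$-family* is a collection $(H_\theta)_{\theta\in\Theta}$ of nonempty classes with $|\Theta|\le2^K$ and $|H_\theta|\le2^d$. An environment $\tau$ is a distribution over data distributions $D$. It is *realizable* if there is a $\theta^*$ such that $\min_{h\in H_{\theta^*}}er(h,D)=0$ for $\tau$-almost every $D$. It has a *shared input distribution* if all its tasks have the same marginal on $\mathcal X$.

In PAC-Bayesian terms, let $P_\theta$ be uniform on $H_\theta$, and let the hyper-prior $\mathcal P$ be uniform over these priors. A base learner maps a prior $P$ and a dataset $S_i$ to a posterior $Q_i$. For a hyper-posterior $\mathcal Q$, we write $\widehat{er}(\mathcal Q)$ for the average training error of the $Q_i$ when $P\sim\mathcal Q$. We write $er(\mathcal Q)$ for the expected error of the same procedure on a new task. The KL-divergences satisfy $\mathcal K(\mathcal Q,\mathcal P)\le K\ln2$ and $\mathcal K(Q_i,P)\le d\ln2$ whenever they are finite. This gives the second row of Table 1.

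### 3.2. Dependent Samples with i.i.d. Datasets

Write $\mathbf D=(D_i)_{i=1}^n$, $S_i=(z_{ij})_{j=1}^m$ and $\mathbf S=(S_i)_{i=1}^n$.

**Definition 1.** *Let $\Gamma$ be a graph on $[n]\times[m]$. A $\Gamma$-sampling of $\tau$ is a joint law of $(\mathbf D,\mathbf S)$ such that:*

- *(A1) $D_1,\dots,D_n$ are i.i.d. from $\tau$.*
- *(A2) Given $\mathbf D$, each $S_i$ has law $D_i^m$.*
- *(A3) Given $\mathbf D$, any two disjoint vertex sets with no edge between them index independent families of samples.*

Condition (A3) is the usual strong notion of a dependency graph. The pairwise dependence graph of Guan & Lu, taken conditionally on the tasks, is a subgraph of $\Gamma$. In their notation we therefore have $\chi^*(\mathbf D)=1$ and $\chi^*(\mathbf S)\le\chi^*(\Gamma)$, where $\chi^*$ is the fractional chromatic number.

A meta-learner is any randomized algorithm that knows the family and $\Gamma$. It receives $\mathbf S$ and a sample $S\sim D^m$ from a new task $D\sim\tau$, with $(D,S)$ independent of $(\mathbf D,\mathbf S)$. It returns an arbitrary classifier $\hat h$.

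**Definition 2.** *The minimax risk is*

$$\mathfrak R=\sup\ \inf_{\text{meta-learner}}\ \sup\ \mathbf E\,er(\hat h,D).$$

*The outer supremum is over $\mathcal X$, $(K,d)$-families, and graphs with $\chi^*(\Gamma)\le\chi$. The inner one is over realizable environments and their $\Gamma$-samplings. Restricting it to environments with a shared input distribution defines $\mathfrak R^{\rm sh}\le\mathfrak R$.*

We use the abbreviations

$$\eta=\frac Kn,\qquad \psi=\eta+\ln\big(1+\sqrt{2^d\eta}\big),\qquad \mathfrak r=\min\Big\{1,\frac{d+K}m,\frac{d+\chi\psi}m\Big\}.$$

## 4. Theoretical Results

We first give the lower bound, then the learners that improve on the chromatic rate, and finally the resulting minimax rates. Complete proofs are in the Appendix.

### 4.1. Lower Bound for Meta-Learning with Dependent Samples

**Theorem 1.** *If $\chi\le\min\{m,n\}$ and $n\le2^K$, then $\mathfrak R\ge\mathfrak R^{\rm sh}\ge c\,\mathfrak r$.*

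*Proof Sketch.* Over $\mathbb F_2$, task $i$ gives the input $(v,\xi)$ the label $\langle v,w_i\rangle+\langle\xi,\theta\rangle$. Here $w_i$ has $d$ bits and $\theta$ has $K$ bits. We generate nonzero inputs as $\xi=R_iv+M$, where $R_i$ is a random matrix private to the task and $M$ is a random pad from a common pool.

A task never uses a pad twice, so its dataset is i.i.d. A colour class meets each task in only about $m/\chi$ samples. As long as their nonzero vectors $v$ are linearly independent, $R_i$ hides the fact that other tasks use the same pads. The term $\langle R_iv,\theta\rangle$ is absorbed into the unknown $w_i$. Hence all the data reveal at most one bit of $\theta$ per pad. A new pad is needed for each linear dependency in a colour class, and counting these dependencies gives $\psi$. ■

The chromatic rate itself follows from the classical halving argument.

**Theorem 2.** *For all parameters, $\mathfrak R\le\min\big\{1,\frac{d+K}m,\frac{\chi(d+K/n)}m\big\}$.*

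When $n\le K2^{d/2}$ we have $\psi\ge\eta+d/6$, so the two theorems match. For example, take $m=K=\chi d$ and $n=K2^{d/2}$ with $d\ge4$ even. Independent datasets allow risk $O(1/\chi)$. Dependent datasets with the same individual laws force constant risk. The same example restricts Catoni-type bounds.

**Corollary 1.** *Fix $\chi$ and $\delta<1/2$. Let $A_1,A_2,A_3\ge0$ depend only on $\chi$ and $\delta$. Suppose that for every problem of Definition 2, with probability at least $1-\delta$, all hyper-posteriors satisfy*

$$er(\mathcal Q)\le A_1\widehat{er}(\mathcal Q)+A_2\frac{\mathcal K(\mathcal Q,\mathcal P)+1}{n}+A_3\frac{\mathbf E_{P\sim\mathcal Q}\sum_i\mathcal K(Q_i,P)}{nm}.$$

*If the base learner conditions $P$ on the empirical risk minimizers in its support, then $A_3\ge c\chi$. If it is the Gibbs learner $\mathrm dQ_i/\mathrm dP\propto e^{-m\widehat{er}(h,S_i)}$, then $\max\{A_1,A_3\}\ge c\chi$.*

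### 4.2. Improving the Chromatic Rate with Many Tasks

The term $\chi d/m$ does not decrease with $n$. The next theorem replaces it by terms in which the coefficient of $\chi$ does.

**Theorem 3.** *If $m\ge48\chi d$, then*

$$\text{(a)}\quad \mathfrak R\le C\,2^{2^d}\,\frac{1+\chi\psi}m,\qquad\qquad \text{(b)}\quad \mathfrak R\le C\,\frac{d+\chi\big(\eta+d\,\eta^{1/(d+1)}\big)}m .$$

By part (b), $K\chi^{d+1}$ tasks restore the rate $d/m$. It also shows that the exponential range of Section 4.1 is the right one: the chromatic rate is loose once both $\chi$ and $\ln(n/K)/d$ are large.

The hard environments of Theorem 1 have a shared input distribution. For such environments, the function $\psi$ is exactly the right coefficient of $\chi$.

**Theorem 4.** *If $m\ge48\chi d$, then*

$$\mathfrak R^{\rm sh}\le C\,\frac{2^d(d+\ln n)+\chi\psi}{m}.$$

*The learner does not need to know the input distribution.*

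*Proof Sketch.* We estimate the law of the target hypothesis from one colour class. The law of a small labelled sample is the kernel of a positive semidefinite operator of rank at most $2^d$. Comparing a trace with a Hilbert–Schmidt norm shows that the target lies close to the linear span of the estimated class. The learner runs linear regression in that span on the new task. ■

### 4.3. Minimax Rates

Combining Theorems 1–4 gives the following.

**Corollary 2.** *Let $\chi\le\min\{m,n\}$ and $n\le2^K$.*

1. *If $n\le K2^{d/2}$, then $\mathfrak R\asymp\mathfrak R^{\rm sh}\asymp\mathfrak r$ with absolute constants.*
2. *If $m\ge48\chi d$, then $\mathfrak R\asymp\mathfrak R^{\rm sh}\asymp\mathfrak r$ with constants depending only on $d$.*
3. *If $m\ge48\chi d$ and $\chi\psi\ge2^d(d+\ln n)$, then $\mathfrak R^{\rm sh}\asymp\mathfrak r$ with absolute constants.*

For fixed $d$ and $K\le n$, the second case reads

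$$\mathfrak R\asymp\frac1m\min\Big\{K,\ 1+\chi\sqrt{K/n}\Big\}.$$

If dependence only replaced $n$ by $n/\chi$, then $\chi K$ tasks would give risk $O(1/m)$. For large $K$, the true requirement is of order $\chi^2K$ tasks. This already happens for classes of two hypotheses.

## 5. Conclusions

Dependence across datasets can multiply the cost of adaptation by $\chi$, even when the tasks and the individual datasets are i.i.d. In noiseless classification, this cost persists for a number of tasks exponential in $d$. In cases 2 and 3 of Corollary 2, it then decays as $n^{-1/2}$. Two questions remain open. One is the sharp dependence on $d$ for $n>K2^{d/2}$ outside case 3. The other is the minimax rate under label noise.

# APPENDIX

## A. Auxiliary Results

The three lemmas in this section are known.

**Lemma 1.** *If $\mathbf Ee^{Z_j}\le e^\beta$ for $j\in[q]$, then $\mathbf E\max_jZ_j\le\beta+\ln q$.*

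*Proof.* By Jensen's inequality, $\exp(\mathbf E\max_jZ_j)\le\sum_j\mathbf Ee^{Z_j}$. ■

**Lemma 2.** *Let $\hat g$ minimize the empirical error over a fixed list of $q$ classifiers, using $k$ i.i.d. samples from $D$. Then $\mathbf E\,er(\hat g,D)\le2\min_g er(g,D)+2(\ln q)/k$.*

*Proof.* For each $g$, we have $\mathbf Ee^{-k\widehat{er}(g)}=(1-(1-e^{-1})er(g,D))^k\le e^{-k\,er(g,D)/2}$. Lemma 1 gives $\mathbf E[er(\hat g,D)/2-\widehat{er}(\hat g)]\le(\ln q)/k$. Finally, $\mathbf E\,\widehat{er}(\hat g)\le\min_ger(g,D)$. ■

**Lemma 3** (Forster & Warmuth, 2002). *There is an estimator $\hat f$ with the following property. Given $k$ i.i.d. samples from any finitely supported law of $(Z,Y)\in\mathbb R^N\times[-1,1]$, it satisfies, on a fresh sample,*

$$\mathbf E(\hat f(Z)-Y)^2\le\inf_{a\in\mathbb R^N}\mathbf E(\langle a,Z\rangle-Y)^2+2N/k.$$

## B. Proofs of the Lower Bounds

### B.1. The Construction

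The ingredients are the one-time pad and the linear-independence argument familiar from coset coding (Ozarow & Wyner, 1984).

**Family and environment.** Let $\mathcal X=\mathbb F_2^d\times\mathbb F_2^K$ and $\Theta=\mathbb F_2^K$. Set

$$h_{\theta,w}(v,\xi)=\langle v,w\rangle+\langle\xi,\theta\rangle,\qquad H_\theta=\{h_{\theta,w}:w\in\mathbb F_2^d\}.$$

Under the input distribution $\mu_p$, the input is $(0,0)$ with probability $1-p$. Otherwise it is *active*: $v$ is uniform on $\mathbb F_2^d\setminus\{0\}$, and $\xi$ is independent and uniform on $\mathbb F_2^K$. A task of the environment $\tau_\theta$ draws $w$ uniformly and labels $\mu_p$ by $h_{\theta,w}$. Let $w_1,\dots,w_n$ be the i.i.d. parameters of the training tasks.

**Graph.** Partition $[m]$ into sets $J_1,\dots,J_\chi$ of size at most $\lceil m/\chi\rceil\le2m/\chi$. Let $\Gamma$ be the complete $\chi$-partite graph with colour classes $[n]\times J_\ell$, so $\chi^*(\Gamma)\le\chi$. We call $\{i\}\times J_\ell$ a *block*.

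**Samples.** The inputs are generated independently of $\theta$ and the $w_i$, in three steps.

1. Draw all $v_{ij}$ independently from the first marginal of $\mu_p$. Position $(i,j)$ is active if $v_{ij}\ne0$. An active position is *redundant* if $v_{ij}$ lies in the span of the earlier vectors of its block, and is a *pivot* otherwise. Let $a_i$ count the active positions of task $i$, and let $r_\ell$ count the redundant positions of colour $\ell$. Put $a^*=\max_ia_i$ and $r^*=\max_\ell r_\ell$.

2. Give each active position a key $\kappa(i,j)$. The pivots of each task receive $1,2,\dots$ in order. Redundant positions receive keys in $\{a^*+1,\dots,2a^*+r^*\}$, so that two of them in the same task or the same colour class have different keys. A greedy assignment in a fixed order works, because each position conflicts with fewer than $a^*+r^*$ others. The keys depend only on $(v_{ij})$.

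3. Draw independent uniform matrices $R_i\in\mathbb F_2^{K\times d}$ and pads $M_1,M_2,\ldots\in\mathbb F_2^K$. At active positions set
$$\xi_{ij}=R_iv_{ij}+M_{\kappa(i,j)},$$
and elsewhere set $\xi_{ij}=0$.

The label of $(v_{ij},\xi_{ij})$ is $y_{ij}=h_{\theta,w_i}(v_{ij},\xi_{ij})$.

**Proposition 1.** *This is a $\Gamma$-sampling of $\tau_\theta$.*

*Proof.* Condition (A1) holds by construction. The inputs are independent of $\mathbf D$, and given $\mathbf D$ each label is a fixed function of its input. So it suffices to examine the inputs. Condition on all $v_{ij}$.

The keys within one task are distinct. Given $R_i$, the vectors $\xi_{ij}$ at its active positions are therefore i.i.d. uniform. This proves (A2).

Two disjoint nonempty sets with no edge between them lie in one colour class. For (A3) it is thus enough to show that the inputs in a colour class are i.i.d. Condition also on $M_1,\dots,M_{a^*}$. The pivot vectors of a block are linearly independent, so their images under $R_i$ are i.i.d. uniform. Different blocks of the colour class use independent matrices. Hence the $\xi_{ij}$ at the pivots of the class are i.i.d. uniform.

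Now condition further on all $R_i$, which fixes those vectors. The redundant positions of the class have distinct keys larger than $a^*$, so their $\xi_{ij}$ are still i.i.d. uniform. Thus the inputs of the class are i.i.d. from $\mu_p$. ■

### B.2. Counting the Pads

Put $B=e^{16}$, $c_0=1/(8B)$ and

$$p=c_0\min\{1,\ K/m,\ \chi\psi/m\}.\tag{1}$$

Let $a_0$ be the number of active inputs in the sample of the new task, and let $\Lambda=2a^*+r^*+a_0$.

**Proposition 2.** *Under the assumptions of Theorem 1, $\Pr[\Lambda<K]\ge1/2$.*

*Proof.* Consider a block with $s$ positions, of which $a$ are active and $X$ are redundant. Put $t=2pm/\chi$, so $ps\le t$. Since $X\le a$,

$$\mathbf EB^X\le e^{Bt}.\tag{2}$$

If $X\ge1$, then some set of at least two active vectors sums to zero. There are at most $\binom a22^{a-2}$ such sets. Each sums to zero with probability at most $1/(2^d-1)\le2^{1-d}$. Therefore

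$$\begin{aligned}\mathbf EB^X-1&\le2^{1-d}\,\mathbf E\Big[\tbinom a22^{a-2}B^a\Big]=2^{1-d}B^2\tbinom s2p^2(1-p+2Bp)^{s-2}\\&\le2^{-d}\big(Bt\,e^{Bt}\big)^2\le2^{-d}\big(e^{2Bt}-1\big)^2.\end{aligned}\tag{3}$$

By (1), we have $2Bt\le\psi/2\le\max\{\eta,\ln(1+\sqrt{2^d\eta})\}$. If the first entry is the larger, use (2). Otherwise use (3). In both cases $\mathbf EB^X\le e^\eta$.

The vectors $v_{ij}$ in the $n$ blocks of a colour are independent, so $\mathbf EB^{r_\ell}\le e^{n\eta}=e^K$. Also $\mathbf EB^{a_i}\le e^{Bpm}\le e^K$. As $\chi\le n\le2^K$, Lemma 1 bounds both $\mathbf Er^*$ and $\mathbf Ea^*$ by $(K+K\ln2)/16\le K/8$. Finally, $\mathbf Ea_0=pm\le K/8$. Hence $\mathbf E\Lambda\le K/2$, and Markov's inequality finishes the proof. ■

### B.3. Proof of Theorem 1

Draw $\theta$ uniformly, and let $w_0$ be the parameter of the new task. Condition on all inputs, matrices and pads, and on the learner's randomness. Put $w_i'=w_i+R_i^\top\theta$ for $i\in[n]$. Then $\theta,w_0,w_1',\dots,w_n'$ are independent and uniform. At every active training position,

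$$y_{ij}=\langle v_{ij},w_i'\rangle+\langle M_{\kappa(i,j)},\theta\rangle.$$

Let $U$ be the span of $M_1,\dots,M_{2a^*+r^*}$ and the vectors $\xi$ in the new task's sample. Then $\dim U\le\Lambda$. Everything the learner sees is determined by $w_0$, the $w_i'$ and the restriction of $\langle\cdot,\theta\rangle$ to $U$.

Given these quantities, the label of a test input $(v,\xi)$ with $\xi\notin U$ is a fair coin. If $\Lambda<K$, such inputs have $\mu_p$-probability at least $p/2$. By Proposition 2, the risk averaged over $\theta$ is at least $p/8$. So

$$\mathfrak R^{\rm sh}\ge\frac{c_0}8\min\{1,K/m,\chi\psi/m\}.\tag{4}$$

For the term $d/m$, use the same family with independent samples and $p'=\min\{1,d/(2m)\}$, and reveal $\theta$. The training data are independent of $w_0$. With probability at least $1/2$, the new sample has fewer than $d$ active inputs. In that case a fresh nonzero $v$ lies outside the span of their first components with probability at least $1/2$, and the label is then a fair coin. So

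$$\mathfrak R^{\rm sh}\ge\frac1{16}\min\{1,d/m\}.\tag{5}$$

The two minima in (4) and (5) sum to at least $\mathfrak r$. ■

### B.4. Proof of Corollary 1

Take $m=K=\chi d$ and $n=K2^{d/2}$ with $d\ge4$ even. The assumptions of Theorem 1 hold, and $\psi\ge d/6$ gives $p\ge c_0/6$. Fix $\theta$.

With probability at least $1/2$, some nonzero $\gamma\in\mathbb F_2^K$ is orthogonal to all pads in use. Then $h_{\theta+\gamma,\,w_i+R_i^\top\gamma}$ makes no error on $S_i$, for every $i$. However, every member of $H_{\theta+\gamma}$ has error $p/2$ on every task of $\tau_\theta$.

Let $\mathcal Q$ be the point mass at $P=P_{\theta+\gamma}$. Then $er(\mathcal Q)=p/2$ and $\mathcal K(\mathcal Q,\mathcal P)=K\ln2$. For the first base learner, $\widehat{er}(\mathcal Q)=0$ and $\mathcal K(Q_i,P)\le d$. Since $\delta<1/2$, the assumed bound forces

$$c_0/12\le2A_22^{-d/2}+A_3/\chi.$$

Let $d\to\infty$. For the Gibbs learner,

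$$m\,\widehat{er}(Q_i,S_i)+\mathcal K(Q_i,P)=-\ln\mathbf E_{h\sim P}e^{-m\widehat{er}(h,S_i)}\le d.$$

So the same inequality holds with $\max\{A_1,A_3\}$ in place of $A_3$. ■

## C. Proofs of the Upper Bounds for General Environments

### C.1. Halving on One Independent Set

A fractional cover of weight at most $\chi$ contains an independent set $I$ with $|I|\ge nm/\chi$. Let $\sigma_i$ be the number of its vertices in task $i$. Fix integers $0\le s_i\le\sigma_i$, and let $T_i$ consist of the first $s_i$ samples of task $i$ in $I$.

By (A1)–(A3), the pairs $(D_i,T_i)$ are independent, and $T_i\sim D_i^{s_i}$ given $D_i$. Write $\mathbf T=(T_i)_i$. Let $\Theta_i$ be the set of $\theta$ such that $H_\theta$ fits each of $T_1,\dots,T_i$. Thus $\Theta_0=\Theta$ and $\theta^*\in\Theta_n$. From now on, sums over $i$ run over the indices with $s_i>0$.

The next lemma applies the halving algorithm (Littlestone, 1988) with random stopping.

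**Lemma 4.** *For each $i$ with $s_i>0$, there is a randomized classifier $f_i$ computed from $\mathbf T$ and $s_i$ samples of the new task. There are also functions $L_i=L_i(\mathbf T,D)\ge0$ such that*

$$s_i\,\mathbf E[er(f_i,D)\mid\mathbf T,D]\le d+L_i,\qquad\sum_i\mathbf EL_i\le K.$$

*Proof.* Start with the pool of pairs $(\theta,h)$ with $\theta\in\Theta_{i-1}$ and $h\in H_\theta$. Process the $s_i$ new samples in order. Predict by majority vote, and delete the pairs that err.

Let $\Theta'\subseteq\Theta_{i-1}$ index the classes that fit these samples. The pool starts with at most $2^d|\Theta_{i-1}|$ pairs and ends with at least $|\Theta'|\ge1$. Each mistake removes at least half of it. So there are at most $d+\log_2(|\Theta_{i-1}|/|\Theta'|)$ mistakes.

Let $f_i$ be the vote used at a uniformly random step. Let $L_i$ be the conditional expectation of the logarithm given $(\mathbf T,D)$. This gives the first claim. The pair $(\Theta_{i-1},\Theta')$ has the same law as $(\Theta_{i-1},\Theta_i)$. Hence $\sum_i\mathbf EL_i=\mathbf E\log_2(|\Theta_0|/|\Theta_n|)\le K$. ■

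**Proof of Theorem 2.** Take $s_i=\sigma_i$, and output $f_i$ with probability $s_i/|I|$. The risk is at most $(nd+K)/|I|\le\chi(d+\eta)/m$. Alternatively, run the same algorithm on $\bigcup_\theta H_\theta$ with only the $m$ new samples. This gives $(d+K)/m$. ■

### C.2. Combining Halving with Other Candidates

Assume from here on that $m\ge48\chi d$. Put $k=\lfloor m/3\rfloor$ and

$$s_i=4(d+1)\Big\lfloor\frac{\sigma_i}{12(d+1)}\Big\rfloor.$$

Then $s_i\le k$, and $\sum_is_i\ge nm/(3\chi)-4n(d+1)\ge nm/(6\chi)$. Take three disjoint parts $S',S'',S'''$ of the new sample, each of size $k$. Compute $f_i$ from $S'$.

**Lemma 5.** *For each $i$, let $\mathcal C_i$ be a list of at most $q$ classifiers computed from $\mathbf T$, $S''$ and private randomness. Let $V_i$ be a random variable that is conditionally independent of $f_i$ given $(\mathbf T,D)$. Suppose that*

$$\mathbf E\Big[\min_{g\in\mathcal C_i}er(g,D)\,\Big|\,\mathbf T,D,V_i\Big]\le u_i+\beta$$

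*for some $u_i=u_i(\mathbf T,D,V_i)\ge0$ and a constant $\beta\ge0$. Then some meta-learner, defined by these lists, has risk at most*

$$2\beta+\frac{2\ln(q+1)}k+\frac{12\chi}m(\eta+\Delta),\qquad\text{where }\ \Delta=\frac1n\sum_i\mathbf E\min\{d,s_iu_i\}.$$

*Proof.* Choose $i$ with probability proportional to $s_i$. Output the empirical risk minimizer on $S'''$ over $\mathcal C_i\cup\{f_i\}$. Conditioning on $(\mathbf T,D,V_i)$ and using Lemma 4 gives

$$\mathbf E\min_{g\in\mathcal C_i\cup\{f_i\}}er(g,D)\le\mathbf E\min\Big\{\frac{d+L_i}{s_i},\,u_i+\beta\Big\}\le\beta+\frac{\mathbf EL_i+\mathbf E\min\{d,s_iu_i\}}{s_i}.$$

Average over $i$ and apply Lemma 2. ■

For Theorem 3, the learner draws $\vartheta_i$ uniformly from $\Theta_{i-1}$. Let $\mathcal E_i$ be the event that $H_{\vartheta_i}$ does not fit the first $s_i$ samples of $S''$.

**Lemma 6.** *Suppose that $\Pr[\mathcal E_i\mid\mathbf T,D,V_i]\ge(1-e^{-s_iu_i/\lambda})^j$ for all $i$, where $\lambda\ge d$ and $j\ge1$. Then $\Delta\le2\lambda\eta^{1/j}$.*

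*Proof.* As in Lemma 4, $\Pr[\mathcal E_i]=\mathbf E[1-|\Theta_i|/|\Theta_{i-1}|]\le\mathbf E\ln(|\Theta_{i-1}|/|\Theta_i|)$. Hence $\sum_i\Pr[\mathcal E_i]\le K$. Also $\min\{d,x\}\le2\lambda(1-e^{-x/\lambda})$ for $x\ge0$. Jensen's inequality now gives $\Delta\le2\lambda\big(\frac1n\sum_i\Pr[\mathcal E_i]\big)^{1/j}$. ■

### C.3. Proof of Theorem 3

**Part (a).** Group the inputs according to the labels that the members of $H_{\vartheta_i}$ give them. There are at most $G=2^{2^d}$ groups. Let $\mathcal C_i$ consist of all classifiers that are constant on each group. Take $q=2^G$, $V_i=\vartheta_i$, $\beta=0$ and

$$u_i=\min_{g\in\mathcal C_i}er(g,D)=\sum_{\text{groups }A}\min\{D(A\times\{0\}),D(A\times\{1\})\}.$$

For some group $A$, both masses are at least $u_i/G$. The event $\mathcal E_i$ occurs if the first $s_i/2$ samples meet $A\times\{0\}$ and the next $s_i/2$ meet $A\times\{1\}$. So Lemma 6 applies with $\lambda=2G$ and $j=2$, and $\Delta\le4G\sqrt\eta$. Since $\eta+\sqrt\eta\le C\psi$, Lemma 5 gives the claim.

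**Part (b).** We use the conservative conversion of Littlestone (1989). Run majority vote on $S''$ with initial pool $H_{\vartheta_i}$ and a fixed tie-breaking rule. Delete the erring hypotheses only when the vote itself errs, and stop if the pool becomes empty. Each update removes at least half of the pool, so at most $d+1$ votes are ever formed. Let $\mathcal C_i$ be those formed within the $k$ samples, so $q=d+1$.

For the analysis, extend $S''$ to an infinite i.i.d. sequence. Let $V_i$ record $\vartheta_i$ and the successive misclassified examples, but not their arrival times. It determines the successive votes $g_0,g_1,\dots$. Given $(\mathbf T,D,V_i)$, the times spent at these votes are independent geometric variables with parameters $er(g_t,D)$. Put $u_i=\min_ter(g_t,D)$.

If $u_i>0$, the pool eventually becomes empty. The event $\mathcal E_i$ then occurs whenever each vote lasts at most $s_i/(d+1)$ steps. So the hypothesis of Lemma 6 holds with $\lambda=j=d+1$; when $u_i=0$ it is trivial. Hence $\Delta\le2(d+1)\eta^{1/(d+1)}$.

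It remains to find $\beta$. Let $x\in[u_i,1]$. At most $d$ votes precede the first vote with error at most $x$, and each of them has error greater than $x$. If all members of $\mathcal C_i$ have error greater than $x$, these votes last more than $k$ steps in total. This has conditional probability at most $\Pr[\mathrm{Bin}(k,x)<d]$. Therefore

$$\mathbf E\Big[\min_{g\in\mathcal C_i}er(g,D)\,\Big|\,\mathbf T,D,V_i\Big]\le u_i+\int_0^1\Pr[\mathrm{Bin}(k,x)<d]\,\mathrm dx=u_i+\frac d{k+1}.$$

Lemma 5 with $\beta=d/k$ finishes the proof. ■

## D. Proof of the Upper Bound for a Shared Input Distribution

Put $N=2^d$, and let $\mu$ be the shared input distribution. The environment draws $h$ from some distribution $\pi$ on $H_{\theta^*}$ and labels $\mu$ by $h$.

Let $\nu$ be the product of $\mu$ and counting measure on $\{0,1\}$. For a labelled sequence $T$ and a distribution $\pi'$ on hypotheses, let $\pi'[T]$ be the mass of the hypotheses that make no error on $T$. On sequences of length $s$, the function $\pi'[\cdot]$ is a probability density with respect to $\nu^s$. The squared Hellinger distance is

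$$\rho_s(\pi')=\int\Big(\sqrt{\pi[T]}-\sqrt{\pi'[T]}\Big)^2\mathrm d\nu^s(T)\le2.$$

Each hypothesis defines a unit vector $\phi_h(x,y)=\mathbf 1\{h(x)=y\}$ in $L^2(\nu)$.

### D.1. From Hellinger Distance to Linear Approximation

The proof below uses the comparison of trace, rank and Hilbert–Schmidt norm that underlies the bounds of Welch (1974).

**Proposition 3.** *Let $\pi'$ be supported on a class $H$, and let $W=\operatorname{span}\{\phi_g:g\in H\}$. Let $\varepsilon_h$ be the squared distance from $\phi_h$ to $W$. For every positive integer $b$,*

$$\mathbf E_{h\sim\pi}\min\{d,b\varepsilon_h\}\le C\ln\Big(1+\sqrt{N\rho_{4b}(\pi')}\Big).$$

*Proof.* Write $\rho=\rho_{4b}(\pi')$ and $\alpha=\sqrt{N\rho}$. Draw $h\sim\pi$, and let $\omega$ be a sample of size $b$ labelled by $h$. For $\zeta>0$, let $E_\zeta$ be the set of sequences of length $b$ on which both $\pi[\cdot]$ and $\pi'[\cdot]$ are at most $\zeta$.

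*Step 1: an operator inequality.* On $L^2(\nu^{2b})=L^2(\nu^b)\otimes L^2(\nu^b)$, define

$$\Sigma=\mathbf E_{h\sim\pi}\ \phi_h^{\otimes2b}\big(\phi_h^{\otimes2b}\big)^\top,$$

and define $\Sigma'$ likewise from $\pi'$. The kernel of $\Sigma$ at a pair of sequences is the value of $\pi[\cdot]$ on their concatenation.

Let $P_W$ be the orthogonal projection onto $W$. Consider the orthogonal projections

$$F=\mathrm{Id}\otimes\mathbf 1_{E_\zeta},\qquad\Pi=(\mathrm{Id}-P_W^{\otimes b})\otimes\mathbf 1_{E_\zeta}.$$

They satisfy $\Pi=\Pi F=F\Pi$ and $\Pi\Sigma'=0$. Hence

$$\|\Pi\Sigma\Pi\|_{\rm HS}^2\le\|F(\Sigma-\Sigma')F\|_{\rm HS}^2\le4\zeta\rho.$$

For the last inequality, note that both kernels are at most $\zeta$ wherever $F$ retains them, because extending a sequence cannot increase its mass. For $a,a'\in[0,\zeta]$, we have $(a-a')^2\le4\zeta(\sqrt a-\sqrt{a'})^2$.

The operator $\Pi\Sigma\Pi$ has rank at most $N$, so its trace is at most $\sqrt N\|\Pi\Sigma\Pi\|_{\rm HS}$. That trace equals $\mathbf E\big[(1-(1-\varepsilon_h)^b)\mathbf 1\{\omega\in E_\zeta\}\big]$. Therefore

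$$\mathbf E\big[(1-e^{-b\varepsilon_h})\mathbf 1\{\omega\in E_\zeta\}\big]\le2\alpha\sqrt\zeta.\tag{6}$$

Taking $\zeta=1$ gives

$$\mathbf E\min\{1,b\varepsilon_h\}\le\min\{1,4\alpha\}.\tag{7}$$

*Step 2: a tail bound.* Fix $x\ge1$. Let $\mathcal B$ be the event $b\varepsilon_h\ge x$, and take $\zeta=8e^{-x/2}$. For $g\in H$, we have $0\le\langle\phi_g,\phi_h\rangle\le\sqrt{1-\varepsilon_h}$. So on $\mathcal B$,

$$\mathbf E\big[\pi'[\omega]\mid h\big]=\mathbf E_{g\sim\pi'}\langle\phi_g,\phi_h\rangle^b\le e^{-x/2}.$$

By Markov's inequality, $\Pr[\mathcal B,\ \pi'[\omega]\le\zeta/4]\ge\Pr[\mathcal B]/2$.

If $\pi'[\omega]\le\zeta/4$ and $\omega\notin E_\zeta$, then $\pi[\omega]>4\pi'[\omega]$. This implies $\pi[\omega]\le4(\sqrt{\pi[\omega]}-\sqrt{\pi'[\omega]})^2$. Since $\omega$ has density $\pi[\cdot]$, this case has probability at most $4\rho_b(\pi')$. Marginalization does not increase Hellinger distance, so $\rho_b(\pi')\le\rho$. Thus

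$$\Pr[\mathcal B,\ \omega\in E_\zeta]\ge\Pr[\mathcal B]/2-4\rho.$$

On $\mathcal B$ we have $1-e^{-b\varepsilon_h}\ge1/2$. Inequality (6) then gives

$$\Pr[b\varepsilon_h\ge x]\le8\rho+23\,\alpha\,e^{-x/4}.\tag{8}$$

*Step 3: integration.* By (7) and (8),

$$\mathbf E\min\{d,b\varepsilon_h\}\le\min\{1,4\alpha\}+8d\rho+\int_0^\infty\min\{1,23\alpha e^{-x/4}\}\,\mathrm dx.$$

The first and third terms are at most $C\ln(1+\alpha)$. So is the second, because $\rho\le2$ and concavity give

$$\ln(1+\alpha)\ge\sqrt{\rho/2}\,\ln\big(1+\sqrt{2N}\big)\ge\frac{d\rho\ln2}4.\qquad\blacksquare$$

### D.2. Proof of Theorem 4

If $K<N\ln(3nN)$, the bound $(d+K)/m$ of Theorem 2 suffices. Assume otherwise, and use the sizes $s_i$ of Appendix C.2.

**Estimating the environment.** This step is the standard Hellinger analysis of maximum likelihood over a finite set (Barron & Cover, 1991). Let $\mathcal N$ consist of the distributions that are supported on a single $H_\theta$ and whose probabilities are multiples of $1/((n+1)N)$. Then $\ln|\mathcal N|\le K\ln2+N\ln(3nN)\le2K$.

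The integers $\lceil nN\pi(h)\rceil$ sum to at most $(n+1)N$. So some member of $\mathcal N$ is at least $\frac n{n+1}\pi$ pointwise. Let $\hat\pi$ maximize $\prod_i\pi'[T_i]$ over $\pi'\in\mathcal N$, which does not require $\mu$. Write $\mathrm{LR}(\pi')=\prod_i\pi'[T_i]/\pi[T_i]$. Then $\mathrm{LR}(\hat\pi)\ge(\frac n{n+1})^n\ge e^{-1}$.

For each fixed $\pi'$, independence of the $T_i$ gives

$$\mathbf E\sqrt{\mathrm{LR}(\pi')}=\prod_i\Big(1-\frac{\rho_{s_i}(\pi')}2\Big)\le\exp\Big(-\frac12\sum_i\rho_{s_i}(\pi')\Big).$$

Apply Lemma 1 to the variables $\frac12\sum_i\rho_{s_i}(\pi')+\frac12\ln\mathrm{LR}(\pi')$. This yields

$$\mathbf E\sum_i\rho_{s_i}(\hat\pi)\le2\ln|\mathcal N|+1\le5K.\tag{9}$$

**Learning the new task.** Let $H_{\hat\theta}$ be a class supporting $\hat\pi$, and define $\varepsilon_h$ as in Proposition 3 for this class. Run the estimator of Lemma 3 on $S''$ with features $(g(x))_{g\in H_{\hat\theta}}$, and threshold its output at $1/2$. Let every list $\mathcal C_i$ consist of this one classifier.

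Let $h$ be the target of the new task. Restricting $\phi_h-P_W\phi_h$ to the label $y=1$ shows that some linear combination of the features has mean squared error at most $\varepsilon_h$. A wrong label after thresholding requires squared error at least $1/4$. So the expected classification error given $(\mathbf T,D)$ is at most $4\varepsilon_h+8N/k$.

Lemma 5 therefore applies with $q=1$, constant $V_i$, $u_i=4\varepsilon_h$ and $\beta=8N/k$. The new target $h\sim\pi$ is independent of $\mathbf T$. Use Proposition 3 with $b=s_i/4$, then Jensen's inequality and (9):

$$\Delta\le\frac Cn\sum_i\mathbf E\ln\Big(1+\sqrt{N\rho_{s_i}(\hat\pi)}\Big)\le C\ln\big(1+\sqrt{5N\eta}\big)\le C\psi.$$

The risk is thus at most $C(N+\chi\psi)/m$. ■
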